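# The Cost of Proving Global Optimality for the Sum of a Convex and a Concave Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** A function $f=h+g$, with $h$ convex, $g$ concave and both 1-Lipschitz, is to be minimized over a known compact convex subset $X$ of the unit ball of $\mathbb R^n$. An oracle returns values and subgradients of $h$ and $g$ separately, and only oracle calls are counted. A deterministic algorithm is given which proves, to within $\epsilon$, every lower bound on the minimum that some $N$ well-chosen calls would prove. It makes $N^{O(1/\epsilon)}$ calls, whatever the dimension, and $N^{O(\epsilon^{-2/3})}$ calls if $X$ is a polytope with at most $N$ vertices. For these two classes of domains the exponents have the best possible order, even for randomized algorithms, once $N$ exceeds a fixed power of $1/\epsilon$ and $n$ is large enough. When $N$ and $1/\epsilon$ are polynomial in $n$, the algorithm makes $\exp(O(\sqrt n\ln n))$ calls, and the power $\sqrt n$ cannot in general be lowered. Finding a minimizer can still take exponentially many calls. The same bounds do hold for that task, at accuracy $O(\epsilon)$, if $N$ calls can confine the nearly optimal points to $N$ balls of radius $\epsilon$.

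## 1. Introduction

The subject of this paper is the problem

$$
f^*=\min_{x\in X} f(x),\qquad f=h+g. \tag{P}
$$

Here $X$ is a known compact convex subset of the Euclidean unit ball $B\subset\mathbb R^n$. The function $h$ is convex, $g$ is concave, and both are 1-Lipschitz on $\mathbb R^n$. Other constants and radii only rescale the accuracy. A *call* at $s\in X$ returns $h(s)$, $g(s)$, a subgradient $p_s$ of $h$, and a supergradient of $g$.

Calls at the points of a finite set $S$ give the minorant $f_S=h_S+g_S$, where

$$
h_S(x)=\max_{s\in S}\,[h(s)+\langle p_s,x-s\rangle],\qquad
g_S(x)=\min_{u\in B}\max_{v\in S}\,[g(v)+\langle u,v-x\rangle].
$$

Put $LB(S)=\min_X f_S$ and $UB(S)=\min_S f$. No lower bound better than $LB(S)$ follows from these calls (Theorem 1). We call $S$ an *$\epsilon$-certificate* if $UB(S)-LB(S)\le\epsilon$, and we write

$$
\Lambda_N=\sup\{LB(S): |S|\le N\}.
$$

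Thus $\Lambda_N$ is what $N$ calls can prove when they are chosen by someone who already knows $h$ and $g$.

Jacobsen and Torabi [1] treated (P) on an interval. Their algorithm alternates local descent with a second task: showing, by chords of $g$ and tangents of $h$, that a region contains no point better than the incumbent. On a line, the next chord or tangent is found by moving to the right. In several variables there is no such order, and it is unclear whether a short proof of optimality can be found even when one exists.

We determine the cost of this second task. The algorithm of Section 3 reaches $LB(S)\ge\Lambda_N-\epsilon$ within each of the following numbers of calls.

| Domain | Sufficient (Theorem 6) | Necessary for some such domain (Theorem 9) |
|---|---|---|
| any $X$, any dimension | $N^{O(1/\epsilon)}$ | $N^{\Omega(1/\epsilon)}$ |
| polytope with at most $N$ vertices, any dimension | $N^{O(\epsilon^{-2/3})}$ | $N^{\Omega(\epsilon^{-2/3})}$ |
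| any $X\subset\mathbb R^n$ | $(N/\epsilon)^{O(1)}e^{O(\sqrt{n\ln N\ln(1/\epsilon)})}$ | $e^{\Omega(\sqrt{n\ln N})}$ |

For an absolute constant $C$, the first two lower bounds assume that $\epsilon$ is small and $N\ge\epsilon^{-C}$. The third assumes $n^C\le N\le e^{n/C}$ and $\epsilon\le\sqrt{(\ln N)/n}$. In the third row a factor $\sqrt{\ln(1/\epsilon)}$ in the exponent is left open.

The second row covers all proofs which, like the chord and tangent bounds of [1], use only convexity and concavity. Such a proof cannot bound $g$ from below outside the convex hull of $S$, so $S$ must contain every extreme point of $X$.

Two restrictions should be kept in mind. First, the algorithm uses the Lipschitz bounds, and its computations between calls are not claimed to be efficient. Even evaluating $LB(S)$ can amount to maximizing a norm over $X$. Second, the results concern lower bounds and the optimal value. Locating a minimizer needs a further hypothesis (Section 4).

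For Lipschitz functions of one variable, Hansen, Jaumard and Lu [3] showed that the Piyavskii–Shubert method [2] is within a constant factor of the smallest certificate. Bachoc, Cesari and Gerchinovitz [4] and Zhao [5] treat several variables, with factors exponential in the dimension.

Outer approximation and branch-and-bound methods for (P) are described by Horst and Tuy [6]. Pirani [7] bounds the iterations of a cutting-plane method by packing numbers, which can be of order $\epsilon^{-n/2}$. Clarkson [8] and Brönnimann and Goodrich [9] find a nearly smallest polytope between two nested polytopes, but they need the input explicitly. We know of no earlier oracle bound for (P) that is polynomial in the size of the smallest certificate and independent of the dimension. The third row resembles the bound for finding short resolution proofs [10].

Several of our tools are borrowed. The Gaussian reweighting in Theorem 2 is related to Rothvoß's rounding of low-rank matrices [11] and to Eldan's decomposition of measures into tilts [12]. Theorem 3 uses dependent random choice [13], the bound for polytopes uses Maurey's sampling argument [14], and the examples are modelled on set disjointness under product distributions [15]. Standard inequalities of probability and information theory are taken from [16, 17].

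Section 2 proves the results on which the algorithm rests. Section 3 states and analyzes the algorithm, Section 4 modifies it, and Section 5 gives the lower bounds. The letters $C$ and $c$ denote positive absolute constants, which may change from line to line.

## 2. Main Results

**THEOREM 1.** *The pair $(h_S,g_S)$ is an admissible instance of* (P) *consistent with the answers on $S$. Every admissible pair $(\tilde h,\tilde g)$ consistent with those answers satisfies $\tilde h\ge h_S$ and $\tilde g\ge g_S$.*

*Proof.* The assertions about $h_S$ follow from the subgradient inequality. The function $g_S$ is a minimum of affine functions with slopes in $B$, so it is concave and 1-Lipschitz. Choosing $-u$ to be a supergradient of $\tilde g$ at $x$ gives $g_S(x)\le\tilde g(x)$. For $x\in S$, the term $v=x$ gives $g_S(x)\ge g(x)$. Hence $g_S\le g$, with equality on $S$, and the returned supergradients are also supergradients of $g_S$. ∎

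It is convenient to retain $u$ as a variable. For $z=(x,u)\in Z=X\times B$, let

$$
\Phi_{s,v}(z)=h(s)+\langle p_s,x-s\rangle+g(v)+\langle u,v-x\rangle,
\qquad F_S=\max_{s,v\in S}\Phi_{s,v}.
$$

Then $f_S(x)=\min_uF_S(x,u)$, so $LB(S)=\min_ZF_S$. Up to an additive constant, each $\Phi_{s,v}$ belongs to the known class

$$
\mathcal F=\{\varphi_{a,v}: a\in B,\ v\in X\},\qquad
\varphi_{a,v}(z)=\langle a,x\rangle+\langle v-x,u\rangle .
$$

We have $|\varphi_{a,v}|\le3$ on $Z$, and

$$
\varphi_{a,v}(z)=4\langle y,w(z)\rangle,\qquad
y=\tfrac12(a,v,-1),\quad w(z)=\tfrac12(x,u,\langle u,x\rangle), \tag{1}
$$

where $y$ and $w(z)$ have norm at most 1.

The algorithm will put a measure on the part of $Z$ that is not yet excluded, and make calls at the barycenters of certain reweightings of it. All measures on $Z$ are finitely supported probability measures. For $\pi'$ supported within the support of $\pi$, write $\|\pi'\|^2=\sum_z\pi'(z)^2/\pi(z)$. The Cauchy–Schwarz inequality gives

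$$
\pi(A)\ge\pi'(A)^2/\|\pi'\|^2 . \tag{2}
$$

An *$(\eta,\theta,D)$-family* for $\pi$ and a class of functions is a set of at most $D$ measures $\pi'$, each with $\|\pi'\|^2\le D$, which has the following property. For every $\varphi$ in the class and every real $b$,

$$
\pi(\varphi\ge b)\ge\eta\quad\Longrightarrow\quad
E_{\pi'}\varphi\ge b-\theta\ \text{ for some }\pi'\text{ in the family}.
$$

Adding constants to the functions does not affect this property.

**THEOREM 2.** *Let $w$ be any map from the support of $\pi$ into a Euclidean unit ball. Let $0<\eta\le\frac12$ and $0<\theta\le1$. The functions $\langle y,w\rangle$, $|y|\le1$, have an $(\eta,\theta,D)$-family with $D=(2/\eta)^{22/\theta}$.*

*Proof.* Put $\lambda=(2/\theta)\ln(2/\eta)$ and $t=\sqrt\lambda$. Then $D=e^{11\lambda}$ and $e^\lambda\ge\max\{16,4/\eta,1/\theta\}$. Let $\rho_z$ be the Gaussian density with mean $tw(z)$ and identity covariance, and define

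$$
\rho=\sum_z\pi(z)\rho_z,\qquad \pi_\xi(z)=\pi(z)\rho_z(\xi)/\rho(\xi).
$$

Let $\xi$ have density $\rho$. Then $E\pi_\xi=\pi$. By convexity of the reciprocal,

$$
E\|\pi_\xi\|^2=\sum_z\pi(z)\int\frac{\rho_z^2}{\rho}
\le\sum_{z,z'}\pi(z)\pi(z')\int\frac{\rho_z^2}{\rho_{z'}}\le e^{4\lambda},
$$

since the last integral equals $\exp(\lambda|w(z)-w(z')|^2)$.

Fix $y$ and $b$ such that $A=\{\langle y,w\rangle\ge b\}$ has $\pi(A)\ge\eta$. We may assume $|b|\le1$. The event $\pi_\xi(A)\ge\eta/2$ has probability at least $\eta/2$. By Markov's inequality, the set

$$
\Omega=\{\xi:\ \pi_\xi(A)\ge\eta/2,\ \|\pi_\xi\|^2\le e^{5\lambda}\}
$$

therefore has probability at least $\eta/4\ge e^{-\lambda}$.

Now translate $\Omega$ by $ty$. The measure $\pi_{\xi+ty}$ is proportional to $e^{\lambda\langle y,w\rangle}\pi_\xi$, so it is at most $e^{2\lambda}\pi_\xi$. The function $L(s)=\ln E_{\pi_\xi}e^{s\langle y,w\rangle}$ is convex and vanishes at 0. Hence, for $\xi\in\Omega$,

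$$
\|\pi_{\xi+ty}\|^2\le e^{9\lambda},\qquad
E_{\pi_{\xi+ty}}\langle y,w\rangle=L'(\lambda)\ge\frac{L(\lambda)}\lambda\ge b-\frac\theta2. \tag{3}
$$

By Cauchy–Schwarz and the joint convexity of $(\alpha,\beta)\mapsto\alpha^2/\beta$,

$$
P(\Omega)^2\le P(\Omega+ty)\int\frac{\rho(\xi-ty)^2}{\rho(\xi)}\,d\xi\le P(\Omega+ty)\,e^{\lambda}.
$$

Thus $P(\Omega+ty)\ge e^{-3\lambda}$.

Condition $\xi$ on the event $\|\pi_\xi\|^2\le e^{9\lambda}$, which does not depend on $y$ or $b$, and let $W=E_{\pi_\xi}w$. By (3), $P(\langle y,W\rangle\ge b-\theta/2)\ge e^{-3\lambda}$ for every pair $(y,b)$ as above.

Take $J=\lceil e^{10\lambda}\rceil$ independent copies $W_1,\dots,W_J$. Let $\chi$ be 0 below $-\theta$, 1 above $-\theta/2$, and linear in between. Symmetrization and the contraction inequality give, with independent random signs $\varsigma_j$,

$$
E\sup_{|y|,|b|\le1}\Big[E\chi(\langle y,W\rangle-b)-\frac1J\sum_j\chi(\langle y,W_j\rangle-b)\Big]
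\le\frac4{\theta J}E\Big[\Big|\sum_j\varsigma_jW_j\Big|+\Big|\sum_j\varsigma_j\Big|\Big]
\le\frac8{\theta\sqrt J}.
$$

This is less than $e^{-3\lambda}$. For some outcome, therefore, the empirical average is positive for all the relevant pairs $(y,b)$. The corresponding $J$ measures form the required family. ∎

When $\theta$ is very small, a bound involving the dimension is better.

**THEOREM 3.** *If, in Theorem 2, $w$ takes values in $\mathbb R^d$, there is an $(\eta,\theta,D)$-family with*

$$
\ln D\le C\Big(\ln(1/\eta)+\sqrt{d\ln(1/\eta)\ln(3/\theta)}\Big).
$$

*Proof.* Fix an integer $m\ge1$. Condition $\pi$ on each set of mass at least $\eta^m/2$. The resulting measures have $\|\pi'\|^2\le2\eta^{-m}$. Let $\mathcal N$ be a maximal $\theta$-separated subset of their barycenters $E_{\pi'}w$. By comparison of volumes, $|\mathcal N|\le(3/\theta)^d$.

Each pair $(y,b)$ with $\pi(\langle y,w\rangle\ge b)\ge\eta$ determines a set

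$$
T(y,b)=\{W\in\mathcal N:\langle y,W\rangle\ge b-\theta\}.
$$

We need a few points of $\mathcal N$ which meet all these sets. They are cut out by halfspaces, so by Sauer's lemma there are at most $(|\mathcal N|+1)^{d+1}$ of them.

Take any nonempty subcollection, with one pair $(y,b)$ representing each set, and draw $m$ pairs independently and uniformly. By Jensen's inequality, the expected $\pi$-mass of the points satisfying all $m$ inequalities $\langle y,w\rangle\ge b$ is at least $\eta^m$. With probability at least $\eta^m/2$, this mass is at least $\eta^m/2$. In that event the conditional barycenter satisfies all $m$ inequalities, and a nearest point of $\mathcal N$ lies in all $m$ sets $T$. Consequently

$$
\sum_{W\in\mathcal N}P(W\in T)^m\ge\eta^m/2 .
$$

So some point lies in a fraction at least $\eta(2|\mathcal N|)^{-1/m}$ of the subcollection. Greedy selection now meets all the sets with at most

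$$
1+\eta^{-1}(2|\mathcal N|)^{1/m}(d+1)\ln(|\mathcal N|+1)
$$

points. Choose $m=\lceil\sqrt{d\ln(3/\theta)/\ln(1/\eta)}\,\rceil$. ∎

In $\varphi_{a,v}(x,u)$, both the argument $x$ and the parameter $v$ lie in $X$. A single covering of $X$ therefore shortens one vector in each of the products $\langle a,x\rangle$ and $\langle v,u\rangle$. This is the source of the exponent $2/3$.

**THEOREM 4.** *Let $0<\eta,\delta\le\frac12$. There is a number $D$, depending only on $X$, $\eta$ and $\delta$, such that every $\pi$ on $Z$ has an $(\eta,\delta,D)$-family for $\mathcal F$, and such that the following hold.*

(i) *If $\delta\le r\le1$ and $X$ is covered by $\Gamma$ balls of radius $r$ with centers in $B$, then*
$$\ln D\le C\big(\ln\Gamma+\ln(1/\delta)+(r/\delta)\ln(1/\eta)\big).$$

(ii) $\ln D\le C\big(\ln(1/\eta)+\sqrt{n\ln(1/\eta)\ln(1/\delta)}\big)$.

*Proof.* It suffices to obtain each bound separately and use the best one. Part (ii) follows from (1) and Theorem 3.

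For (i), assign to each $x\in X$ a center $x_0$ within distance $r$. For each center $v_0$, put $\psi(z)=\langle v_0-x,u\rangle\in[-2,2]$. Partition $Z$ according to $x_0$ and according to an interval of length $\delta/2$ containing $\psi$. This gives at most $K=9\Gamma/\delta$ cells. On each cell of mass at least $\eta/(2K)$, apply Theorem 2 to the conditional measure, with parameters $\eta/2$ and $\theta=\delta/(4r)$ and with the map

$$
w'(z)=\big((x-x_0)/r,\ u\big)/\sqrt2 .
$$

Collect the resulting measures over all $v_0$ and all cells. Their number, and their squared norms relative to $\pi$, are at most $(2\Gamma K/\eta)(4/\eta)^{88r/\delta}$.

Suppose $\pi(\varphi_{a,v}\ge b)\ge\eta$, and choose $v_0$ within $r$ of $v$. The discarded cells have total mass at most $\eta/2$. Hence the event has conditional probability at least $\eta/2$ on some retained cell. On that cell,

$$
\varphi_{a,v}=\langle a,x_0\rangle+\psi+2r\langle y',w'\rangle,\qquad
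y'=\big(a,\ (v-v_0)/r\big)/\sqrt2 .
$$

Here $|y'|\le1$, and $\psi$ varies by at most $\delta/2$. Some collected measure therefore satisfies $E_{\pi'}\varphi_{a,v}\ge b-\delta/2-2r\theta=b-\delta$. ∎

It remains to measure progress. Volume would introduce the dimension, so we use the capacity of a Gaussian channel. Let $0<\gamma,\theta\le1$ and $t^2=8\theta^{-2}\ln(4/\gamma)$. With $w$ as in (1), let $P_z$ be the Gaussian law with mean $tw(z)$ and identity covariance. Put

$$
P_\pi=\sum_z\pi(z)P_z,\qquad I(\pi)=\sum_z\pi(z)\,\mathrm{KL}(P_z\|P_\pi).
$$

For nonempty $U\subset Z$, let $\operatorname{cap}U$ be the supremum of $I(\pi)$ over measures on $U$. Replacing $P_\pi$ by the standard Gaussian can only increase the sum defining $I(\pi)$. Hence

$$
0\le\operatorname{cap}U\le t^2/2 . \tag{4}
$$

**THEOREM 5.** *Let $\pi$ be a measure on $U$ with $I(\pi)\ge\operatorname{cap}U-\gamma^2/8$, and let $\emptyset\ne U'\subset U$. Suppose that, for some $|y|\le1$ and some $b$,*

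$$
\pi(\langle y,w\rangle\ge b+\theta)\ge\gamma,\qquad \langle y,w\rangle<b\ \text{ on }U'.
$$

*Then $\operatorname{cap}U'\le\operatorname{cap}U-\gamma^2/8$.*

*Proof.* Let $\pi'$ be a measure on $U'$, and let $H=\{\xi:\langle y,\xi\rangle\ge t(b+\theta/2)\}$. The Gaussian tail bound $e^{-t^2\theta^2/8}=\gamma/4$ gives $P_{\pi'}(H)\le\gamma/4$ and $P_\pi(H)\ge3\gamma/4$.

Put $\bar\pi=(\pi+\pi')/2$. Both $P_\pi$ and $P_{\pi'}$ are at total variation distance at least $\gamma/4$ from $P_{\bar\pi}$. The chain rule and Pinsker's inequality give

$$
2\operatorname{cap}U\ge2I(\bar\pi)
=I(\pi)+I(\pi')+\mathrm{KL}(P_\pi\|P_{\bar\pi})+\mathrm{KL}(P_{\pi'}\|P_{\bar\pi})
\ge I(\pi)+I(\pi')+\gamma^2/4 .
$$

Thus $I(\pi')\le\operatorname{cap}U-\gamma^2/8$. ∎

## 3. The Algorithm

The input consists of $X$, an integer $N\ge2$, and $0<\epsilon\le\frac12$. Set $\delta=\epsilon/6$ and $\eta=1/(2N^2)$. Take $D$ from Theorem 4, increased if necessary so that $D\ge2N$. Put

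$$
\gamma=\frac{\delta^2}{49D},\qquad \theta=\frac\delta4,\qquad
R=1+\Big\lfloor\frac{32\ln(4/\gamma)}{\theta^2\gamma^2}\Big\rfloor,
$$

and define capacity with these values of $\gamma$ and $\theta$. Every point at which a call is made is added to $S$.

*Step 0.* Make a call at any $s_0\in X$. For each level $\ell=f(s_0)-4+j\delta$, $j=0,1,\dots,\lfloor5/\delta\rfloor$, perform at most $R$ rounds of Steps 1–3. Then return $S$.

*Step 1.* Let $U=\{z\in Z:F_S(z)<\ell\}$. If $U$ is empty, pass to the next level. Otherwise choose $\pi$ on $U$ with $I(\pi)\ge\operatorname{cap}U-\gamma^2/8$.

*Step 2.* Choose an $(\eta,\delta,D)$-family for $\pi$ and $\mathcal F$.

*Step 3.* For each $\pi'$ in the family, let $(\bar x,\bar u)=E_{\pi'}z$. Make a call at $\bar x$. Find, and make a call at, a $\delta$-optimal solution $\bar v$ of the convex program

$$
\max_{v\in X}\ g(v)+\langle\bar u,v\rangle . \tag{5}
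$$

Steps 1 and 2 use only data already known, so their choices can be fixed deterministically. The objective of (5) is 2-Lipschitz and $X$ has diameter at most 2. After $T$ calls, the best iterate of the projected subgradient method therefore has error at most $4/\sqrt T$ [18, Theorem 3.2]. So (5) costs at most $\lceil16/\delta^2\rceil$ calls.

**THEOREM 6.** *The returned set satisfies $LB(S)\ge\Lambda_N-\epsilon$. The number of calls is at most each of the following:*

(i) $N^{C/\epsilon}$;

(ii) $(NV)^{C\epsilon^{-2/3}}$, *if $X$ is a polytope with $V$ vertices;*

(iii) $(N/\epsilon)^C\exp\big(C\sqrt{n\ln N\ln(1/\epsilon)}\big)$.

*Proof.* Let $|S^*|\le N$ and $\ell^*=LB(S^*)$. We show that $LB(S)\ge\ell^*-5\delta$ at the end. Since $f_S$ is 2-Lipschitz, $LB(S)\ge f(s_0)-4$ from the start. Also $\ell^*\le f(s_0)$. Hence either the claim already holds, or there is a level $\ell$ with

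$$
\ell^*-5\delta<\ell\le\ell^*-4\delta .
$$

Consider a round at this level. We have $F_{S^*}\ge\ell^*$ on $Z$, and $F_{S^*}$ is a maximum of at most $N^2$ functions. So some $s,v\in S^*$ satisfy

$$
\pi(\Phi_{s,v}\ge\ell^*)\ge\eta . \tag{6}
$$

Some member $\pi'$ of the family then has $E_{\pi'}\Phi_{s,v}\ge\ell^*-\delta$. The algorithm does not know $s$ or $v$, but its own points do almost as well for this measure:

$$
\begin{aligned}
E_{\pi'}\Phi_{s,v}
&=h(s)+\langle p_s,\bar x-s\rangle+g(v)+\langle\bar u,v\rangle-E_{\pi'}\langle u,x\rangle\\
&\le h(\bar x)+g(\bar v)+\langle\bar u,\bar v\rangle+\delta-E_{\pi'}\langle u,x\rangle\\
&=E_{\pi'}\Phi_{\bar x,\bar v}+\delta .
\end{aligned}
$$

Thus $\Phi=\Phi_{\bar x,\bar v}$ has mean at least $\ell^*-2\delta\ge\ell+2\delta$ under $\pi'$. Its oscillation is at most 6, so $\pi'(\Phi\ge\ell+\delta)\ge\delta/(6+\delta)\ge\delta/7$. By (2),

$$
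\pi(\Phi\ge\ell+\delta)\ge\gamma . \tag{7}
$$

After the round we have $F_S\ge\Phi$, so $\Phi<\ell$ on the new set $U$. By (1) and Theorem 5, either the new set is empty or the capacity has fallen by at least $\gamma^2/8$. Since $R\gamma^2/8>t^2/2$, (4) shows that $U$ is empty after at most $R$ rounds. Then $LB(S)\ge\ell$, which proves the claim. Taking the supremum over $S^*$ gives the first assertion.

The number of calls is at most

$$
1+(1+5/\delta)\,R\,D\,(1+\lceil16/\delta^2\rceil)\le(D/\delta)^C .
$$

Bound (i) follows from Theorem 4(i) with $r=\Gamma=1$, and bound (iii) from Theorem 4(ii).

For (ii), write a point of $X$ as the expectation of a random vertex. The average of $k$ independent copies has mean squared error at most $1/k$. The averages of $\lceil r^{-2}\rceil$ vertices are therefore the centers of a covering by balls of radius $r$, and $\ln\Gamma\le\lceil r^{-2}\rceil\ln V$. Apply Theorem 4(i) with $r=\epsilon^{1/3}$. ∎

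## 4. Discussion and Modifications of the Algorithm

The number $N$ need not be known in order to prove a bound. Run the algorithm with $N=2,4,8,\dots$, retaining all calls. Theorem 6 then holds for every $N$ simultaneously, with a larger $C$. In particular, if some $N$ calls would prove a given incumbent $\epsilon$-optimal, this procedure proves it $2\epsilon$-optimal and can stop.

If (P) is known to have an $\epsilon$-certificate of size $N$, no incumbent is needed to estimate the optimal value. In that case $\Lambda_N\ge f^*-\epsilon$, and so

$$
f^*-2\epsilon\le LB(S)\le f^* . \tag{8}
$$

A good point, however, may remain hard to find.

**THEOREM 7.** *Let $X=B$ and $0<\epsilon\le\frac12$. There is a distribution on instances, each having $f^*\le-\frac12$ and an $\epsilon$-certificate of two points, under which any algorithm making $Q$ calls returns a point with $f<0$ with probability at most $(Q+1)e^{-n\epsilon^2/2}$.*

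*Proof.* For a uniformly random unit vector $e$, let

$$
g(x)=-|x|,\qquad h(x)=\max\{\langle y,x\rangle: y\in B,\ \langle y,e\rangle\le\epsilon\},
$$

and let the oracle return zero slopes at 0. Then $f(e)=\epsilon-1$ and $LB(\{0,e\})\ge-1$. Outside the cone $\langle x,e\rangle>\epsilon|x|$, the answers are those for the pair $(|x|,-|x|)$, and $f=0$. Run the algorithm on that pair. Each of its $Q$ calls, and its output, lies in the cone with probability at most $e^{-n\epsilon^2/2}$, by the usual bound for spherical caps. ∎

This certificate proves a value but excludes very little of $X$. A proof that also confines the nearly optimal points can be exploited. Add the following step to every round.

*Step 4.* Choose a maximal collection of disjoint closed balls of radius $\epsilon$ in $\mathbb R^n$, each of mass at least $1/(2N)$ under the $x$-marginal of $\pi$. Make a call at one point of $X$ in each ball.

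This adds at most $2N\le D$ calls to a round.

**THEOREM 8.** *Suppose that $|S^*|\le N/2$ and that $f_{S^*}\ge f^*+\epsilon$ on $X$ outside at most $N/2$ closed balls of radius $\epsilon$. Then the modified algorithm returns a $14\epsilon$-certificate, within the bounds* (i)–(iii) *of Theorem 6.*

*Proof.* Add to $S^*$ one point of $X$ from each ball that meets $X$. The enlarged set has at most $N$ points, and its minorant is at least $f^*-4\epsilon$ on $X$. The proof of Theorem 6 is unaffected by extra calls, so $LB(S)\ge f^*-5\epsilon$.

Suppose that $UB(S)>f^*+9\epsilon$ at the end. Put $\ell^*=f^*+\epsilon$, and consider the level $\ell\in(\ell^*-5\delta,\ell^*-4\delta]$, which exceeds $f^*$. We check that (7) holds in every round at this level, for some $\Phi$ built from called points.

If the given balls have total mass at most $\frac12$, then (6) holds, and (7) follows as before. Otherwise one of them has mass at least $1/(2N)\ge\gamma$. It meets a ball chosen in Step 4, so all its points are within $4\epsilon$ of a called point $s$. For $x$ in that ball,

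$$
\Phi_{s,s}(x,u)=f(s)+\langle p_s-u,x-s\rangle\ge f(s)-8\epsilon>\ell^* .
$$

So (7) holds with $\Phi=\Phi_{s,s}$.

As in Theorem 6, it follows that $LB(S)\ge\ell>f^*$, which is impossible. Hence $UB(S)\le f^*+9\epsilon$. ∎

## 5. Examples and Optimality of the Exponents

By (8), a lower bound for estimating the optimal value is also a lower bound for the task of Theorem 6.

**THEOREM 9.** *There are absolute constants $c,C>0$ with the following property. Let $0<\epsilon\le c$, $N\ge2$, $n\ge C\ln N$ and $N\ge\min\{n,1/\epsilon\}^C$. Consider randomized algorithms which estimate $f^*$ to within $7\epsilon$, with probability at least $\frac23$, on every instance over $X$ that has an $\epsilon$-certificate of at most $N$ points.*

(i) *For some compact convex $X\subset B$, every such algorithm needs, in the worst case, at least*
$$\exp\big(c\min\{\epsilon^{-1}\ln N,\ \sqrt{n\ln N}\}\big)\ \text{ calls}.$$

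(ii) *For some polytope $X\subset B$ with at most $N$ vertices, every such algorithm needs, in the worst case, at least*
$$\exp\big(c\min\{\epsilon^{-2/3}\ln N,\ \sqrt{n\ln N}\}\big)\ \text{ calls}.$$
*In this case the certificates of the hard instances use only convexity and concavity.*

*Proof.* We construct two kinds of instances with different optimal values. Both have small certificates, and both almost always answer like a single reference instance.

*Parameters.* Put $\tau=\lfloor(\ln N)/4098\rfloor$, and choose

$$
\begin{aligned}
\text{(i)}\quad&q=\big\lfloor\min\{(16\epsilon)^{-1},\sqrt{n/\ln N}\}\big\rfloor,&&k=1;\\
\text{(ii)}\quad&q=\big\lfloor\min\{(16\epsilon)^{-2/3},\sqrt{n/\ln N}\}\big\rfloor,&&k=q.
\end{aligned}
$$

Let $m=q\tau$, $\sigma=m/k$, $\beta=2^{-25}$ and $\lambda=16\epsilon q\sqrt k\le1$. For suitable $c$ and $C$, the hypotheses give $q\ge16/\beta$ and $\tau\ge\max\{256,\ln q\}$. It suffices to prove that $e^{\beta m/2}$ calls are too few.

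Since $mq\le n$, we may work with $m\times q$ arrays and set the other coordinates to zero. Divide the rows into $k$ blocks of $\sigma$ rows. A *word* is a 0–1 array with exactly one 1 in each row. A *subword* has this form on one block and is zero elsewhere. We identify these arrays with their supports.

*The domain.* The Appendix provides, for each block, a list of $\sigma q4^\sigma$ subwords such that, for every set $T$ of positions in the block,

$$
\text{the average of }2^{|\omega'\cap T|}\text{ over the listed }\omega'\text{ is at most }2e^{|T|/q}. \tag{9}
$$

The *generators* of a block are 0, its listed subwords, and its coordinate vectors, all multiplied by $\sigma^{-1/2}$. Let $X\subset B$ be the convex hull of all the generators.

Call a word $\omega$ *listed* if it is a sum of listed subwords, one from each block. Then $x_\omega=\omega/(k\sqrt\sigma)\in X$. A random listed word is formed by independent uniform choices from the lists.

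*The concave part.* Define the convex 1-Lipschitz function

$$
G(x)=\frac{\lambda}{q\sqrt m}\sum_{j=1}^m\Big(2\max_ix_{ji}-\sum_ix_{ji}\Big).
$$

We have $G\le16\epsilon$ on $X$ and $G(x_\omega)=16\epsilon$.

In case (i), let $g(x)=-|x|$, $f_0=-1$ and $S_0=\{0\}$. In case (ii), let $g=-G$ and $f_0=-16\epsilon$, and let $S_0$ consist of all averages of 1024 generators from a single block, with repetition allowed. A block then has at most $e^{4\tau}$ generators, so $|S_0|\le e^{4097\tau}$. Also $S_0$ contains all the vertices of $X$. In both cases

$$
g(x_\omega)=f_0,\qquad g_{S_0}\ge f_0\ \text{ on }X.
$$

We claim further that, on $X$,

$$
G+g\ge f_0+16\epsilon,\qquad G+g_{S_0}\ge f_0+15\epsilon . \tag{10}
$$

In case (i), $g_{S_0}=g$. Put $\mu=m^{-1/2}\sum_j\max_ix_{ji}$. Each row sum is at most $m^{-1/2}$, so $|x|^2\le\mu\le1$. Since $32\epsilon\le\frac12$,

$$
G(x)-|x|\ge16\epsilon(2\mu-1)-\tfrac12(1+\mu)\ge16\epsilon-1 .
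$$

In case (ii) the first inequality of (10) is an equality. For the second, let $x$ be a convex combination of the generators of one block, and let $x'\in S_0$ be the average of 1024 independent samples from this combination. In each row the expected Euclidean error is at most $\sigma^{-1/2}/32$. Hence

$$
EG(x')\le G(x)+\frac{2\lambda\sqrt\sigma}{32q\sqrt m}=G(x)+\epsilon .
$$

Concavity gives $g_{S_0}(x)\ge-G(x)-\epsilon$. This inequality extends to all of $X$, because $G$ is positively homogeneous and additive over the blocks.

*The convex part.* Let $Y$ be the set of arrays whose rows are probability vectors, and let $\bar y$ have all entries $1/q$. For nonempty compact $K\subset Y$, the function

$$
h^K(x)=\frac\lambda{\sqrt m}\max_{y\in K}\langle\bar y-y,x\rangle
$$

is convex and 1-Lipschitz, and $h^K(x_\omega)\le16\epsilon$. The reference instance uses

$$
K_0=\Big\{y\in Y:\sum_j\mathrm{KL}(y_j\|\bar y_j)\le\beta m\Big\}.
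$$

Fix a maximizer $y(x)\in K_0$ for each $x$, with $y(0)=\bar y$, and fix an oracle for $g$. This determines the reference answers. The oracles of the instances below give the reference answer whenever it is valid.

*Low instances.* Choose a random listed word $\omega$, and let

$$
K=\{y\in K_0:\langle y,\omega\rangle\ge15m/(16q)\}.
$$

Since $\bar y\in K$, the call at 0 proves $h^K\ge0$. Moreover $h^K(x_\omega)\le\epsilon$. Thus $S_0\cup\{x_\omega\}$ is an $\epsilon$-certificate, and

$$
f_0\le f^*\le f_0+\epsilon .
$$

Fix $x$, and let $T$ be the set of positions at which $y(x)$ is less than $31/(32q)$. Pinsker's and Jensen's inequalities give $|T|/(32q)\le m\sqrt{\beta/2}$, that is, $|T|\le mq/256$. If $y(x)\notin K$, then $|\omega\cap T|>m/32$, because $(31/32)^2>15/16$. By (9) and Markov's inequality,

$$
P(\text{the answer at }x\text{ differs from the reference})
\le2^ke^{m/256}2^{-m/32}\le e^{-\beta m}. \tag{11}
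$$

*High instances.* Draw a list $\mathcal A$ of $A=\lceil e^{7\tau}\rceil$ independent words, uniformly from all $q^m$ words. Call $\mathcal A$ *good* if, for every word $\omega$, some members of $\mathcal A$ are disjoint from $\omega$ and the average of all such members has every entry at most $2/q$. The Appendix shows that this has probability at least $\frac12$. Condition on it, and let $K=K_0\cup\mathcal A$.

For $a\in\mathcal A$, let $s_a\in X$ be the average of the coordinate generators at the positions outside $a$. At $s_a$ the unique maximizer defining $h^K$ is $a$, so a call there returns the tangent $\lambda m^{-1/2}\langle\bar y-a,x\rangle$. Let $S$ consist of $S_0$, all the points $s_a$, and one point $x_\omega$. Then $|S|\le e^{4098\tau}\le N$.

Given $x\in X$, take a word which selects a largest entry in each row of $x$, and average the tangents of the members of $\mathcal A$ disjoint from it. This shows that

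$$
h_S(x)\ge\frac\lambda{\sqrt m}\Big[\frac1q\sum_{j,i}x_{ji}-\frac2q\sum_j\Big(\sum_ix_{ji}-\max_ix_{ji}\Big)\Big]=G(x).
$$

Together with (10) and $f(x_\omega)\le f_0+16\epsilon$, this proves that $S$ is an $\epsilon$-certificate and that

$$
f^*=f_0+16\epsilon .
$$

Now fix $x$. For one uniform word $a$, let $\mathcal E$ be the event $\langle a,x\rangle<\langle y(x),x\rangle$. If $P(\mathcal E)>0$, then $y=E(a\mid\mathcal E)$ satisfies the same strict inequality, so $y\notin K_0$. Subadditivity of entropy gives

$$
\beta m<\sum_j\mathrm{KL}(y_j\|\bar y_j)\le\ln\frac1{P(\mathcal E)} .
$$

By a union bound, and allowing for the conditioning on goodness,

$$
P(\text{the answer at }x\text{ differs from the reference})\le2Ae^{-\beta m}. \tag{12}
$$

*Conclusion.* Suppose an algorithm makes at most $Q\le e^{\beta m/2}$ calls. Fix its random choices and run it on the reference instance, cutting it off after $Q$ calls. We have $8A\le e^{8\tau}\le e^{\beta m/2}$. By (11) and (12), a random instance of either kind gives exactly the same answers with probability at least $\frac34$.

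The optimal values of the two kinds differ by at least $15\epsilon$, so no output is within $7\epsilon$ of both. On the equal mixture of the two kinds, the algorithm therefore fails with probability at least $\frac38$. Averaging over its random choices contradicts the assumed success probability. ∎

## 6. Appendix

This section verifies the two sampling facts used in Theorem 9.

*Existence of the lists.* For a uniform subword $\omega'$, let $T_j$ be the part of $T$ in row $j$. Then

$$
E\,2^{|\omega'\cap T|}=\prod_j(1+|T_j|/q)\le e^{|T|/q}.
$$

The variable lies in $[1,2^\sigma]$. By Hoeffding's inequality, the average of $\sigma q4^\sigma$ independent copies exceeds its mean by more than 1 with probability at most $e^{-2\sigma q}$. There are $2^{\sigma q}$ sets $T$, so some list satisfies (9) for all of them.

*Goodness of $\mathcal A$.* Fix a word $\omega$. A uniform word is disjoint from $\omega$ with probability $p=(1-1/q)^m\ge e^{-2\tau}$. It is disjoint from $\omega$ and contains a given position outside $\omega$ with probability $p/(q-1)$.

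By the Chernoff bounds, each of the following fails with probability at most $\exp(-Ap/(75q))\le\exp(-e^{4\tau}/75)$:

- at least $\frac45Ap$ members of $\mathcal A$ are disjoint from $\omega$;
- at most $\frac65Ap/(q-1)$ of these members contain the given position.

When all these statements hold, every entry of the average is at most $3/(2(q-1))\le2/q$. Over all words and positions there are at most $q^m(mq+1)\le\exp(2e^{3\tau})$ statements. Since $\tau\ge256$, they hold simultaneously with probability at least $\frac12$.
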